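# A Second Step Saves Exactly One Power of the Horizon in Minimax Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shreyas and Vijesh proved that their multi-step minimax Q-learning converges, and observed that it can need fewer samples than minimax Q-learning. We determine the worst-case saving when the step sizes and weights are fixed in advance. Let $h=1/(1-\alpha)$, where $\alpha$ is the discount factor. Consider games of fixed size with pure saddle points, such as turn-based games. On these, a two-step schedule satisfying their hypotheses reaches accuracy $\varepsilon$ with $\widetilde O(h^3/\varepsilon^2)$ transitions. No algorithm has a smaller exponent. The one-step algorithm needs $\Omega(h^4/\varepsilon^2)$ transitions, even if every table entry has its own step sizes. If all entries share one step size and one transition is skipped between updates, then $\Omega(h^4/\varepsilon^2)$ updates are needed for any number of steps and any real weights.

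## I. Introduction

A two-player zero-sum Markov game models two agents with opposite interests who control one stochastic system. Shapley [2] showed how to solve such a game when the model is known. For an unknown model, Littman [3] introduced minimax Q-learning (MQL), whose convergence was proved by Littman and Szepesvári [4]. Banerjee, Sen and Peng [5] reported that multi-step updates speed it up. Shreyas and Vijesh [1] then proposed multi-step minimax Q-learning (MMQL), which adds later rewards and values to the one-step target with vanishing weights. They proved boundedness and almost sure convergence. In some of their experiments MMQL needed far fewer samples than MQL, but they gave no rate.

Rates are usually expressed through the horizon $h$. Azar, Munos and Kappen [6] showed that the optimal dependence for a single agent is $h^3$. For games, this order is attained by variance reduction in the turn-based case [7] and by estimating the model [8]. A finite-time analysis of MQL itself is due to Lee [11]. The work closest to ours is that of Li, Cai, Chen, Wei and Chi [9]. They proved that the dependence for Q-learning is $h^4$, with lower bounds for rescaled linear and constant step sizes. Peng [10] sharpened their asynchronous upper bound and extended the lower bound to a constant step size chosen from a pilot run.

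MMQL has two freedoms that these lower bounds do not cover: its weights, and step sizes that depend on the table entry. We show that together they remove the extra power of $h$, although neither does so alone. Our contributions are the following.

- We construct a two-step schedule that needs $\widetilde O(h^3/\varepsilon^2)$ transitions on games of fixed size with pure saddle points (Theorem IV.4). It keeps one table, reuses no samples and does not adapt to the data.
- We give a three-state game on which MQL needs $\Omega(h^4/\varepsilon^2)$ transitions under every schedule (Theorem V.1). Thus the second step gives a provable advantage.
- We give a two-state game on which no weights help, if the step size is common to all entries and one transition is skipped between updates (Theorem V.3).

The constant in Theorem IV.4 is exponential in the number of states. The theorem determines an exponent and is not a practical recommendation.

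Our examples build on the pair of tied actions used in [9]. The upper bounds use the total-variance argument of [6] and monotone comparisons as in [10], [12]. The nested loops of the schedule resemble strategy iteration [14].

Section II fixes the setting, and Section III describes the schedule. Section IV proves the upper bounds, and Section V proves the lower bounds. Section VI concludes.

## II. Preliminaries and Background

The game has a finite state set $S$. At state $s$ the maximizer has a finite action set $A(s)$ and the minimizer has a finite action set $B(s)$. As in [2], these sets may depend on $s$. An *entry* is a triple $x=(s,a,b)$, and $X$ is the set of entries. The reward at $x$ is $r(x)$, and $P_xf$ denotes the mean of $f$ at the next state. The optimal table and the value satisfy
$$Q^*(x)=r(x)+\alpha P_xV^*,\qquad V^*(s)=val[Q^*(s)],$$
where $val$ is the value of a matrix game. All norms are max-norms.

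Fixed stationary behaviour strategies generate one trajectory. MMQL with parameter $k$ cuts it into consecutive blocks of $k$ transitions. Block $n$ starts at the entry $x_n$, receives the rewards $r^1_n,\dots,r^k_n$, and visits the states $s^1_n,\dots,s^k_n$. Write $V_n(s)=val[Q_n(s)]$. Only the entry $x_n$ is updated:
$$Q_{n+1}(x_n)=(1-\beta_n(x_n))Q_n(x_n)+\beta_n(x_n)\big(r_n^1+\alpha V_n(s_n^1)+R_n\big),\tag{1}$$
$$R_n=\sum_{i=1}^{k-1}\alpha^i\theta_n^i\big(r_n^{i+1}+\alpha V_n(s_n^{i+1})\big).$$
For $k=1$ this is MQL.

A *schedule* consists of the step sizes $\beta_n(x)\in[0,1]$ and the real weights $\theta^i_n$. It is fixed before the run, possibly with the help of coin tosses. Its step size is *common* if $\beta_n(x)$ does not depend on $x$. The *error* after $T$ iterations is $E\|V_T-V^*\|$.

We use three assumptions.

- **(A1)** The rewards lie in $[1,2]$, $\alpha\in[1/2,1)$, and $\|Q_0\|\le 2h$. Hence $h\le V^*\le 2h$.
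- **(A2)** Under the behaviour strategies, each entry has stationary probability at least $\eta>0$. From any start, the law of the state after $t$ transitions is within $2^{-\lfloor t/\tau\rfloor}$ of the stationary law in total variation.
- **(A3)** Each matrix $Q^*(s)$ has a pure saddle point $(a^*(s),b^*(s))$.

The reward range in (A1) is a normalization, and (A2) is a quantitative form of the ergodicity assumed in [1]. Every turn-based game satisfies (A3). Constants in $O(\cdot)$ depend only on $|X|$, $\eta$ and $\tau$.

The *mirror* of a game is obtained by exchanging the players and replacing $r$ by $3-r$. Replacing $Q_n$ by $3h-Q_n$ and $R_n$ by $-R_n$ preserves (1). We use this symmetry to turn upper estimates into lower estimates.

**Lemma II.1 (Freedman [13]).** *Let $M$ be a sum of martingale differences bounded by $b$, whose conditional variances add up to at most $\sigma^2$. Then $P(|M|\ge t)\le2\exp\big(-t^2/(2\sigma^2+2bt/3)\big)$.*

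The next lemma is a version of the total-variance bound of [6]. A similar quadratic certificate appears in [10]. Let $v(x)$ be the variance of $V^*$ at the state following $x$, and put $\phi=h^2-(2h-V^*)^2\in[0,h^2]$.

**Lemma II.2.** *Let $y$ be a probability vector on the entries at $s$ such that $\sum_xy(x)Q^*(x)\le V^*(s)$. Then*
$$\sum_xy(x)\big(v(x)+P_x\phi\big)\le\phi(s)+2h .$$

*Proof.* Let $q=\sum_xy(x)P_x$ and $f=2h-V^*\in[0,h]$. Then
$$qV^*=\alpha\, qV^*+(1-\alpha)\,qV^*\le (V^*(s)-1)+2.$$
So $qf\ge f(s)-1$, and therefore $(qf)^2\ge f(s)^2-2h$. It follows that
$$\sum_x y(x)v(x)\le q(f^2)-(qf)^2\le\phi(s)-q\phi+2h. \qquad\blacksquare$$

The lower bounds use the following standard estimate.

**Lemma II.3.** *Let $\chi_1,\dots,\chi_L$ be i.i.d. and centred, with $|\chi_j|\le1$ and variance $\sigma^2\ge1/L$. For all $w_j\ge0$,*
$$E\Big|\sum_jw_j\chi_j\Big|\ge\frac{\sigma}{2\sqrt L}\sum_jw_j .$$

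*Proof.* By convexity and averaging over permutations, it suffices to treat equal weights. For $M=\sum_j\chi_j$ we have $EM^2=L\sigma^2$ and $EM^4\le4(L\sigma^2)^2$. Hölder's inequality gives $E|M|\ge(EM^2)^{3/2}(EM^4)^{-1/2}\ge\sigma\sqrt L/2$. ∎

## III. Proposed Algorithm

MQL loses a power of $h$ because two noisy entries at one state compete inside $val$. The resulting bias accumulates over $h$ steps. This can be avoided by updating only one entry per state at a time, provided that the frozen entries err in the harmless direction. They must be too low for the maximizer and too high for the minimizer. We use the second step to put them there, since $R_n$ acts as a reward bonus or penalty according to the sign of its weight.

Let $\Pi_1$ and $\Pi_2$ be the sets of pure stationary strategies of the two players. Given $\varepsilon\in(0,1]$, set
$$\ell=\log\frac h\varepsilon,\qquad J=2+|\Pi_1|(1+|\Pi_2|),\qquad\delta=\frac{\varepsilon}{16J},\qquad\beta=\frac{\delta^2}{Ch^2\ell},$$
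$$N=\Big\lceil2h\log\frac{8h}\delta\Big\rceil\Big\lceil\frac2{\eta\beta}\Big\rceil,\qquad g=\tau\Big\lceil\log_2\frac{20hJN}{\varepsilon}\Big\rceil .\tag{2}$$
Here $C$ is a large constant depending only on $|X|$ and $\eta$.

We take $k=2$ and $\theta^1_n=\pm1/(8h)$. A *phase* with active set $\mathcal E\subseteq X$ consists of $N$ working iterations. In a working iteration, the step size is $\beta$ on $\mathcal E$ and zero elsewhere. Each working iteration is preceded by $g$ idle iterations, in which all step sizes are zero.

The weights are positive in a *bonus* phase and negative in a *penalty* phase. In a *neutral* phase their signs are independent fair coin tosses.

> **Algorithm 1: A two-step schedule for MMQL**
>
> 1. Run a warm-up phase with $\mathcal E=X$ and negative weights.
> 2. Run a penalty phase with $\mathcal E=X$.
> 3. For each $\mu\in\Pi_1$, run the following *round*:
>    - Run a bonus phase with $\mathcal E=\{(s,\mu(s),b):s\in S,\ b\in B(s)\}$.
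>    - For each $\nu\in\Pi_2$, run a neutral phase with $\mathcal E=\{(s,\mu(s),\nu(s)):s\in S\}$.
> 4. Return $V_T$, where $T=JN(g+1)$.

**Remark III.1.** Continue after time $T$ with $\theta_n^1=0$ and step size $1/n$. Then $|\theta^1_n|$ is at most $1$, is nonincreasing and tends to zero, and $\sum_n\beta_n|\theta_n^1|<\infty$. So the schedule satisfies the hypotheses of [1]. If monotonicity is not required, weight zero may be used in the neutral phases. The schedule is then deterministic, and the proofs below still apply.

## IV. Main Results and Convergence Analysis

We first bound the iterates of Algorithm 1.

**Lemma IV.1.** *For all $n$, $\|Q_n\|\le3h$ and $|R_n|\le1/2$. If $Q_n\ge h/4$, then $Q_{n+1}\ge h/4$, the term $R_n$ has the sign of $\theta^1_n$, and $|R_n|\ge1/64$.*

*Proof.* If $\|Q_n\|\le 3h$, then $|R_n|\le(2+3\alpha h)/(8h)\le1/2$. The target in (1) then has modulus at most $2+3\alpha h+1/2\le3h$.

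If $Q_n\ge h/4$, the target is at least $1/2+\alpha h/4\ge h/4$. Also $r^2_n+\alpha V_n(s_n^2)\ge h/4$, so $|R_n|\ge\alpha/32\ge1/64$. ∎

By (A2) and the choice of $g$, the joint law of the $JN$ working blocks is within $\varepsilon/(20h)$, in total variation, of the law of independent stationary blocks. Since $\|V_T-V^*\|\le5h$, treating the blocks as independent changes the error by at most $\varepsilon/4$. We do so throughout this section.

Within a phase, $n=0,\dots,N$ now counts working iterations, and $\gamma_n(x)=\beta\mathbf 1\{x_n=x\}$ for $x\in\mathcal E$. The influence of the table at the start of the phase is controlled by the sequence
$$\lambda_0(x)=4h,\qquad\lambda_{n+1}(x)=(1-\gamma_n(x))\lambda_n(x)+\gamma_n(x)\,\alpha\|\lambda_n\|\qquad(x\in\mathcal E).$$

**Lemma IV.2.** *With probability at least $1-N|X|e^{-1/(4\beta)}$, we have $\|\lambda_N\|\le\delta/2$.*

*Proof.* The norm $\|\lambda_n\|$ is nonincreasing. Consider a stretch of $\lceil2/(\eta\beta)\rceil$ iterations. By Chernoff's bound, every active entry is updated at least $1/\beta$ times in it, except with probability $|X|e^{-1/(4\beta)}$. In that case the norm is multiplied by at most $\alpha+(1-\alpha)/e\le1-1/(2h)$. A phase contains $\lceil2h\log(8h/\delta)\rceil$ such stretches. ∎

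Under (A3), define
$$U^+(Q)=\max_{s,a}\big(Q(s,a,b^*(s))-V^*(s)\big)^+,\qquad U^-(Q)=\max_{s,b}\big(V^*(s)-Q(s,a^*(s),b)\big)^+.$$
Then
$$-U^-(Q)\le val[Q(s)]-V^*(s)\le U^+(Q).\tag{3}$$
For a given phase, let $U_\circ^\pm$ be the same maxima taken over the entries outside $\mathcal E$. An empty maximum is $0$. These two numbers do not change during the phase.

**Lemma IV.3.** *Suppose that a phase starts from a table with entries in $[h/4,3h]$. Except with probability $p_0=5N|X|e^{-C\ell/256}$, its final table satisfies*

*(i) $U^+\le U^+_\circ+\delta$, if the phase is a penalty or neutral phase;*

*(ii) $U^-\le U_\circ^-+\delta$, if the phase is a bonus or neutral phase.*

*Proof.* We prove (i). Part (ii) is its mirror.

Let $\mathcal E'$ be the set of active entries of the form $x=(s,a,b^*(s))$. For these entries put $y_n(x)=Q_n(x)-V^*(s)-U_\circ^+$, so that $y_0\le\lambda_0$. Let $\hat y_n(s)$ be the maximum of $0$ and the numbers $y_n(x)$ at state $s$. Then $V_n\le V^*+U_\circ^++\hat y_n$.

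Put $\omega_n=r_n^1+\alpha V^*(s^1_n)-Q^*(x_n)$. This variable is centred given $x_n$, and $|\omega_n|\le h$. Since $Q^*(x)\le V^*(s)$ on $\mathcal E'$,
$$y_{n+1}(x)\le(1-\gamma_n(x))y_n(x)+\gamma_n(x)\big(\omega_n+R_n+\alpha\hat y_n(s_n^1)\big).\tag{4}$$

Define $Z_n$ on $\mathcal E'$ by $Z_0=0$ and $Z_{n+1}(x)=Z_n(x)+\gamma_n(x)t_n$, where
$$t_n=\begin{cases}\omega_n-Z_n(x_n)&\text{in a penalty phase,}\\ \omega_n+R_n+\alpha Z_n(s_n^1)-Z_n(x_n)&\text{in a neutral phase.}\end{cases}$$
In a neutral phase, $\mathcal E'$ has at most one entry at each state $s$. We write $Z_n(s)$ for the value at that entry, and set $Z_n(s)=0$ if there is none.

Suppose that $\|Z_n\|\le\delta/4$ for all $n\le N$. Induction using (4) gives the following bounds.

- In a penalty phase, $y_n\le\lambda_n+Z_n$. Indeed, this bound implies $\hat y_n\le\|\lambda_n\|+\delta/4$, and $R_n\le-1/64\le-\delta/4$.
- In a neutral phase, $y_n\le\lambda_n+Z_n+\delta/4$. Indeed, the right side is nonnegative, so this bound implies $\hat y_n(s)\le\|\lambda_n\|+Z_n(s)+\delta/4$.

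On the event of Lemma IV.2 we obtain $y_N\le\delta$, which is (i).

It remains to bound $Z_n$. Let $D$ be the diagonal matrix of stationary probabilities on $\mathcal E'$. In a neutral phase, let $P(x,x')$ be the probability that $x$ leads to the state of $x'$. In a penalty phase, let $P=0$. The matrix $K=I-\beta D(I-\alpha P)$ is nonnegative and substochastic. The random sign makes $R_n$ centred in a neutral phase. So in both cases
$$Z_n=\beta\sum_{j<n}K^{n-1-j}\Delta_j,$$
where $\Delta_j$ is the vector $(t_j\mathbf 1\{x_j=x\})_{x\in\mathcal E'}$ minus its conditional mean.

Replace $\Delta_j$ by zero from the first time at which $\|Z_j\|>\delta/4$. Before that time, $|t_j-\omega_j|\le1$. Fix $n$ and one coordinate of the sum. Its terms are bounded by $2\beta(h+1)\le3\beta h$. Its conditional variances add up to at most the corresponding coordinate of
$$\beta^2\sum_{m\ge0}K^mD(2v+2)=\beta(I-\alpha P)^{-1}(2v+2).$$
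Lemma II.2 gives $v\le(I-\alpha P)\phi+2h$ on $\mathcal E'$. So the last expression is at most $\beta(6h^2+2h)\le7\beta h^2$.

By Lemma II.1, the coordinate exceeds $\delta/4$ in modulus with probability at most $2e^{-\delta^2/(256\beta h^2)}=2e^{-C\ell/256}$. Take a union bound over $n$, the coordinates and the two parts, and add the failure probability from Lemma IV.2. The total is at most $p_0$. ∎

**Theorem IV.4.** *Under (A1)–(A3), Algorithm 1 satisfies $E\|V_T-V^*\|\le\varepsilon$, and*
$$T=O\Big(\frac{h^3}{\varepsilon^2}\log^3\frac h\varepsilon\Big).$$

*Proof.* The bound on $T$ follows from (2). We have $N=O(C(h/\varepsilon)^5)$ and $h/\varepsilon\ge2$. So $C$ can be chosen with $Jp_0\le\varepsilon/(20h)$. Assume that the conclusions of Lemmas IV.2 and IV.3 hold in every phase.

In the warm-up phase, the target in (1) is at least $1/2+\alpha V_n(s_n^1)$. By induction, $h/2-Q_n\le\lambda_n$. Hence $Q\ge h/4$ at the end of this phase, and Lemma IV.1 preserves this bound afterwards.

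The penalty phase has no frozen entries, so it ends with $U^+\le\delta$. Suppose that $U^+\le u$ when the round of $\mu$ begins. This round changes only entries in the rows $\mu(s)$. In its neutral phase with $\nu=b^*$, all frozen entries of the columns $b^*(s)$ lie outside these rows. Therefore $U^+_\circ\le u$, and this phase ends with $U^+\le u+\delta$, whatever happened earlier in the round. Each later phase of the round adds at most $\delta$. Thus $U^+(Q_T)\le J\delta$.

In the bonus phase with $\mu=a^*$, we have $U^-_\circ=0$. So this phase ends with $U^-\le\delta$. Every later phase is a bonus or neutral phase and adds at most $\delta$. Thus $U^-(Q_T)\le J\delta$.

By (3), $\|V_T-V^*\|\le\varepsilon/16$. The failure event and the passage to independent blocks each add at most $\varepsilon/4$ to the error. ∎

For comparison, we record that MQL attains the fourth power. The proof adapts the envelope argument of [10] to games.

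**Proposition IV.5.** *Under (A1) and (A2), some schedule with zero weights and a common step size has error at most $\varepsilon$ after $O(h^4\varepsilon^{-2}\ell^3)$ iterations.*

*Proof.* Run one phase with $\mathcal E=X$, $J=1$, $\delta=\varepsilon/4$ and $\beta=\varepsilon^2/(Ch^3\ell)$. Take $N$ and $g$ as in (2). Put
$$\kappa=\frac{\varepsilon}{16h^2},\qquad \bar V=V^*+\kappa(\phi+3h^2)\le V^*+\frac\varepsilon4,\qquad\bar Q(x)=r(x)+\alpha P_x\bar V.$$
Define $Z_0=0$ and
$$Z_{n+1}(x)=(1-\gamma_n(x))Z_n(x)+\gamma_n(x)\,\alpha\big(\bar V(s_n^1)-P_x\bar V\big).$$
Since $\bar V$ is a 2-Lipschitz function of $V^*$, the noise terms are bounded by $2h$ and have variance at most $4v(x)$. Given the entries $x_0,x_1,\dots$, their coefficients in $Z_n(x)$ are at most $\beta$ and sum to at most $1$. By Lemma II.1, $Z_n(x)\le\kappa(v(x)+h)$ except with probability $2e^{-\kappa^2h/(9\beta)}$.

Assume that this bound holds for all $n$ and $x$. We claim that $Q_n\le\bar Q+Z_n+\lambda_n$. This is true for $n=0$. If it holds for $n$, average each row of $Q_n(s)$ against an optimal strategy of the minimizer in $Q^*(s)$. Lemma II.2 gives
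$$V_n\le V^*+\kappa(\phi+3h+3\alpha h^2)+\|\lambda_n\|=\bar V+\|\lambda_n\|,$$
and this implies the claim for $n+1$.

By Lemma IV.2, $V_N\le V^*+\varepsilon/2$. The mirror argument gives $V_N\ge V^*-\varepsilon/2$. For large $C$, the failure events and the passage to independent blocks add at most $\varepsilon/2$ to the error. ∎

## V. Examples and Comparisons

Both games in this section are turn-based. The player to move has four actions, and the behaviour strategy chooses among them uniformly. Both games satisfy (A1)–(A3) with $\eta=1/32$ and $\tau=1$ for every $\alpha\ge1/2$.

### A. Comparison with MQL under arbitrary step sizes

The game $G_1$ has states $-,0,+$, with rewards $1,\frac32,2$ respectively. The maximizer moves at $+$, and the minimizer moves at $0$ and $-$. Play starts at $+$.

- Actions 1 and 2 lead to $0$ with probability $\alpha$, and to each of $+$ and $-$ with probability $(1-\alpha)/2$.
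- Action 3 leads to $+$.
- Action 4 leads to $-$, except at state $0$, where it leads to $+$.

The values of the states $-,0,+$ are $h,\frac32h,2h$.

**Theorem V.1.** *Run MQL on $G_1$ from a constant table $Q_0\le h$, for instance $Q_0=0$. For every schedule and every $T$,*
$$E\big[V^*(0)-V_T(0)\big]\ge\Phi(T):=\frac{h^2}{21000\sqrt{T+h^2}} .$$

*Proof.* Condition on the schedule and on the sequence of actions. Let $\xi_n$, $n\ge-1$, be Bernoulli($\alpha$) variables and let $\zeta_n$ be fair signs, all independent. At time $n$, actions 1 and 2 lead to $0$ if $\xi_n=1$. Otherwise they lead to $-$ if $\zeta_n=1$, and to $+$ if $\zeta_n=-1$.

The state at time $n\ge 1$ is $0$ exactly when the previous action was 1 or 2 and $\xi_{n-1}=1$. So for $i=1,2$, the step applied to the entry $(0,i)$ at time $n$ has the form $\xi_{n-1}\gamma_n(i)$. Here the numbers $\gamma_n(i)\in[0,1]$ are deterministic, and $\gamma_n(1)\gamma_n(2)=0$.

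Define $e_0(i)=h/2$, $M_n=\max(e_n(1),e_n(2))$, and
$$e_{n+1}(i)=\big(1-\xi_{n-1}\gamma_n(i)\big)e_n(i)+\xi_{n-1}\gamma_n(i)\,\alpha\Big(\xi_nM_n+(1-\xi_n)\zeta_n\frac h2\Big).\tag{5}$$
By induction, $V_n(+)\le2h$ and $V_n(-)\le Q_n(-,4)\le h$. A second induction gives $e_n(i)\le\frac32h-Q_n(0,i)$. Hence $M_n\le V^*(0)-V_n(0)$.

Let a bar denote conditional expectation given the whole sequence $\xi$. By (5), $\bar M_n\ge\bar e_n(i)\ge0$, and therefore
$$\bar e_{n+1}(i)\ge(1-\gamma_n(i))\bar e_n(i)+\gamma_n(i)\,\alpha\,\xi_n\xi_{n-1}\bar M_n.\tag{6}$$
It thus suffices to prove that $E[\xi_{n-1}M_n]\ge\Phi(n)$ for all $n$. This holds for $n=0$. Assume that it holds for all $n\le t$. Taking expectations in (6), with and without an extra factor $\xi_n$, gives
$$Ee_n(i)\ge\alpha^2\Phi(n),\qquad E[\xi_{n-1}e_n(i)]\ge\alpha^3\Phi(n)\qquad(n\le t).\tag{7}$$

*Step 1: a window in which one entry moves little.* Let $m<t$ be the largest index such that $\sum_{n=m}^{t-1}\gamma_n(i)\ge1/2$ for some $i$, say $i=1$. If there is no such index, put $m=0$. In both cases, $\sum_{n=m}^{t-1}\gamma_n(2)<1/2$.

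Let $f_n$ start from $f_m=e_m$ and follow (5) with $M_n$ replaced by $f_n(2)$. Then $f_n\le e_n$, $\bar f_n\ge0$, and
$$\bar f_{n+1}(2)\ge\big(1-\gamma_n(2)(1-\alpha\xi_n)\big)\bar f_n(2).$$
This gives $Ef_n(2)\ge\frac{1+\alpha^2}2Ee_m(2)\ge\alpha Ee_m(2)$ for $m\le n\le t$. It also gives $E[\xi_nf_{n+1}(2)]\ge\alpha^2Ef_n(2)$. Together with (7), we obtain $E[\xi_{n-1}f_n(2)]\ge\alpha^5\Phi(m)$ throughout the window. Applying the analogue of (6) to $f_n(1)$, we conclude that
$$Ef_t(i)\ge\alpha^7\Phi(m)\qquad(i=1,2).$$

On the event $\xi_t=1$, (5) gives $e_{t+1}(i)\ge c_if_t(i)$, where $c_i=1-\xi_{t-1}\gamma_t(i)(1-\alpha)\in[\alpha,1]$. If no index $m$ was found, this completes the induction, because
$$E[\xi_tM_{t+1}]\ge\alpha^2Ef_t(2)\ge\alpha^3h/2\ge\Phi(t+1).$$
From now on, assume that the index exists.

*Step 2: the noise of the other entry.* The signs $\zeta_n$ used by entry 1 in the window do not enter $f_t(2)$. They enter $f_t(1)$ only through the summand
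$$Z=\frac{\alpha h}2\sum_{n=m}^{t-1}\hat w_n(1-\xi_n)\zeta_n,\qquad \hat w_n=\xi_{n-1}\gamma_n(1)\prod_{n<j<t}\big(1-\xi_{j-1}\gamma_j(1)\big).$$
Given $\xi$, the variable $Z$ is symmetric and independent of the pair $(f_t(1)-Z,\,f_t(2))$. Using $\max(a,b)=\frac12(a+b+|a-b|)$, we get
$$E[\xi_tM_{t+1}]\ge\frac{\alpha^2}2\big(Ef_t(1)+Ef_t(2)+E|Z|\big)\ge\alpha^9\Phi(m)+\frac18E|Z|.\tag{8}$$

*Step 3: closing the induction.* Put $\Lambda=t+1+h^2$. If $t+1-m\ge18\Lambda/h$, then $\Phi(t+1)^2/\Phi(m)^2\le1-18/h\le\alpha^{18}$. So the first term of (8) is already at least $\Phi(t+1)$.

Otherwise the window has at most $L=\lfloor18\Lambda/h\rfloor$ terms. We have $\hat w_n\ge\xi_{n-1}w_n$, where $w_n=\gamma_n(1)\prod_{n<j<t}(1-\gamma_j(1))$. Moreover $\sum_n w_n\ge1-e^{-1/2}\ge1/3$, so the indices of one parity carry weight at least $1/6$.

Shrinking the coefficients of a sum of independent fair signs cannot increase its mean modulus. We may therefore replace $\hat w_n$ by $\xi_{n-1}w_n$ and keep only that parity. The remaining variables $\xi_{n-1}(1-\xi_n)\zeta_n$ are i.i.d. with variance $\alpha/h\ge1/L$. Lemma II.3 gives
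$$E|Z|\ge\frac{\alpha h}{2}\cdot\frac1{12}\sqrt{\frac{\alpha}{hL}}\ge\frac h{288\sqrt\Lambda}.$$
Hence $\frac18E|Z|\ge\frac9h\Phi(t+1)\ge(1-\alpha^9)\Phi(t+1)$. So the right side of (8) is again at least $\Phi(t+1)$. ∎

**Remark V.2.** No other constant initial table avoids this obstacle. MQL commutes with increasing affine changes of the rewards and the table. For $Q_0\le\frac32h$, use the rewards $\frac32,\frac74,2$, which halves the bound. For $Q_0\ge\frac32h$, use the mirror of that game.

### B. Comparison with MMQL under a common step size

The game $G_2$ has states $+$ and $-$, and the initial state is uniform. The maximizer moves at $+$ and the minimizer moves at $-$. The actions are the same at both states.

- Actions 1 and 2 pay $2$ and lead to $+$ with probability $(1+\alpha)/2$.
- Actions 3 and 4 pay $1$ and lead to $-$ with probability $(1+\alpha)/2$.

The gap between the two values is $\Gamma:=V^*(+)-V^*(-)=1/(1-\alpha^2)\in[h/2,h]$.

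We take the last weight $\theta_n^{k-1}$ to be zero. Since $k$ is arbitrary, this means only that one transition is skipped between updates.

**Theorem V.3.** *Run MMQL on $G_2$ from $Q_0(+,\cdot)=2h$ and $Q_0(-,\cdot)=0$. Let $k\ge2$, let the step size be common, and let the weights be any real numbers with $\theta_n^{k-1}=0$. Then, for an absolute constant $c>0$ and every $T$,*
$$E\|V_T-V^*\|\ge\frac{c\,h^2}{\sqrt{T+h^2}} .$$

*Proof.* Condition on the schedule, and let $\mathcal F_n$ be generated by the data used before iteration $n$. Rewards and transitions depend only on the action, and the last transition of each block is unused. So, given $\mathcal F_n$, the entry $x_n$ is uniform on the eight entries, and $R_n$ is independent of $(x_n,s_n^1)$.

Put $b_n=\beta_n/8$ and
$$W_n=V_n(+)-V_n(-),\qquad D_n=Q_n(+,1)-Q_n(+,2),$$
$$Y_n=\tfrac12\big(Q_n(+,1)+Q_n(+,2)-Q_n(-,3)-Q_n(-,4)\big)-\Gamma .$$
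Then $W_n\ge\Gamma+Y_n+|D_n|/2$ and $Y_0\ge h$. The conditional mean of $R_n$ cancels in both $D_n$ and $Y_n$, so
$$E[D_{n+1}|\mathcal F_n]=(1-b_n)D_n,\qquad E[Y_{n+1}|\mathcal F_n]\ge\Big(1-\frac{b_n}\Gamma\Big)Y_n+\frac{b_n}8|D_n| .$$
Let $\rho_n=\prod_{j=n}^{T-1}(1-b_j/\Gamma)$. Then $\rho_nY_n$ is a submartingale, and
$$2E\|V_T-V^*\|\ge EY_T^+\ge\rho_0h+\frac18\sum_{n<T}\rho_{n+1}b_nE|D_n|.\tag{9}$$
We may assume that $EY_T^+<h/32$, since otherwise we are done.

*Step 1: the final intervals.* Let $q=\lfloor h/2\rfloor\ge h/4$. Going backwards from $T$, cut off $2q$ consecutive intervals, each with $\sum b_n\in[1/8,1/4)$. If this were impossible, we would have $\sum_{n<T}b_n\le h/4$ and hence $\rho_0\ge1/2$, contrary to (9). The same calculation shows that $\rho_n\ge1/2$ on these intervals.

If $W_n<h/4$ somewhere on these intervals, then $\rho_nY_n\le-h/8$ there. By Doob's inequality for the minimum of a submartingale, this has probability at most $(8/h)EY_T^+\le1/4$.

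Group the intervals into $q$ consecutive pairs. In at least $q/2$ pairs, the earlier interval has length at most $L=\lfloor8(T+h^2)/h\rfloor$. Fix such a pair, with earlier interval $[m,t)$.

*Step 2: the weights cannot cancel the noise.* The process $\tilde D_n=D_n/\prod_{j=m}^{n-1}(1-b_j)$, $n\ge m$, is a martingale. At each iteration, draw an outcome for the entry $(+,1)$, and use it as the first transition if $x_n=(+,1)$. Let $\chi_n$ be the centred indicator that this outcome is $+$. The $\chi_n$ are i.i.d. with variance $(1-\alpha^2)/4\ge1/(4h)$. Moreover,
$$E[\tilde D_{n+1}|\mathcal F_n,\chi_n]=\tilde D_n+a_n\chi_n,\qquad a_n=\frac{\alpha b_nW_n}{\prod_{j=m}^{n}(1-b_j)} .$$
If $W_n\ge h/4$, then $a_n\ge hb_n/8$.

Consider the convex functions
$$F_n(y)=E\Big|y+\frac h8\sum_{j=n}^{t-1}b_j\chi_j\Big|.$$
For convex $F$, the map $a\mapsto EF(y+a\chi_n)$ is nondecreasing on $a\ge0$. By Jensen's inequality, it follows that $E[F_{n+1}(\tilde D_{n+1})|\mathcal F_n]\ge F_n(\tilde D_n)$ whenever $W_n\ge h/4$.

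Let $\sigma$ be the first $n\in[m,t)$ with $W_n<h/4$, and let $\sigma=t$ if there is none. We have $F_m(y)\ge\max(|y|,F_m(0)-|y|)\ge F_m(0)/2$. Also $F_n(0)\le F_m(0)$ and $F_t(0)=0$. Optional stopping therefore gives
$$E|\tilde D_t|\ge E|\tilde D_\sigma|\ge EF_\sigma(\tilde D_\sigma)-EF_\sigma(0)\ge\Big(\frac12-P(\sigma<t)\Big)F_m(0)\ge\frac{F_m(0)}4 .$$
Consequently $E|D_n|\ge F_m(0)/8$ throughout the later interval of the pair. By Lemma II.3,
$$F_m(0)\ge\frac h{128\sqrt{32(T+h^2)}} .$$

There are at least $h/8$ such later intervals. Each has $\sum b_n\ge1/8$ and $\rho_{n+1}\ge1/2$. Substituting these bounds in (9) proves the theorem. ∎

### C. Comparison with arbitrary algorithms

The two-point argument behind the lower bound of [6] shows that the exponent in Theorem IV.4 is optimal under our assumptions.

**Proposition V.4.** *Any estimator based on $n\ge h$ transitions has error at least $h^{3/2}/(34\sqrt n)$ on some three-state game satisfying (A1)–(A3) with $\eta=1/32$ and $\tau=1$.*

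*Proof.* Put $\kappa=\sqrt{h/(2n)}$. Modify $G_1$ so that actions 1 and 2 lead to $\pm$ with probabilities $(1\pm\kappa)(1-\alpha)/2$. This raises $V^*(0)$ by $\alpha\kappa h/(2+2\alpha)\ge\kappa h/6$.

The relative entropy between the two trajectory laws is at most $n\kappa^2/h=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So the errors on the two games add up to at least $\kappa h/12$. ∎

Table I collects the results.

**Table I.** Best worst-case power of $h$ under (A1)–(A3), up to logarithms.

| Algorithm | Common step size | Entry-dependent step sizes |
|---|---|---|
| MQL ($k=1$) | 4 | 4 |
| MMQL (any fixed $k\ge2$) | 4 (last weight zero) | **3** |

## VI. Conclusion

On games of fixed size with pure saddle points, the best MMQL schedule improves on the best MQL schedule by a factor $1/(1-\alpha)$, up to logarithms. Two steps attain this gain, and no algorithm can improve the exponent further. With a common step size and a skipped transition between updates, the gain disappears.

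Three questions remain open. We do not know whether (A3) can be removed from Theorem IV.4, or whether its constant can be made polynomial in the size of the game. Theorems V.1 and V.3 also do not cover step sizes computed from the data, such as those based on visit counts.

## References

[1] Shreyas S R and A. Vijesh, "A multi-step minimax Q-learning algorithm for two-player zero-sum Markov games," arXiv:2407.04240, 2024.

[2] L. S. Shapley, "Stochastic games," *Proc. Natl. Acad. Sci.*, vol. 39, 1953.

[3] M. L. Littman, "Markov games as a framework for multi-agent reinforcement learning," *Proc. ICML*, 1994.

[4] M. L. Littman and C. Szepesvári, "A generalized reinforcement-learning model: Convergence and applications," *Proc. ICML*, 1996.

[5] B. Banerjee, S. Sen and J. Peng, "Fast concurrent reinforcement learners," *Proc. IJCAI*, 2001.

[6] M. G. Azar, R. Munos and H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Mach. Learn.*, vol. 91, 2013.

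[7] A. Sidford, M. Wang, L. F. Yang and Y. Ye, "Solving discounted stochastic two-player games with near-optimal time and sample complexity," arXiv:1908.11071, 2019.

[8] K. Zhang, S. M. Kakade, T. Başar and L. F. Yang, "Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity," arXiv:2007.07461, 2020.

[9] G. Li, C. Cai, Y. Chen, Y. Wei and Y. Chi, "Is Q-learning minimax optimal? A tight sample complexity analysis," *Oper. Res.*, vol. 72, 2024; arXiv:2102.06548.

[10] Y. Peng, "Hitting-time bounds for asynchronous Q-learning," arXiv:2610.13901, 2026.

[11] D. Lee, "Finite-time analysis of minimax Q-learning for two-player zero-sum Markov games: Switching system approach," arXiv:2306.05700, 2023.

[12] M. J. Wainwright, "Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning," arXiv:1905.06265, 2019.

[13] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.

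[14] A. J. Hoffman and R. M. Karp, "On nonterminating stochastic games," *Manage. Sci.*, vol. 12, 1966.
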